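# The Price of Overload in Online Scheduling with Immediate Decision

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online scheduling with immediate decision, $M$ identical machines must start each task on arrival or lose it, and a preempted task pays nothing. Existing guarantees for arbitrary rewards deteriorate as task lengths spread out. We show that a bound on overload removes this dependence, and we determine what overload costs. Suppose that the input is fixed in advance and that at most $\rho M$ tasks overlap at any time, with $\rho>1$ known. For every $M$, we give a randomized algorithm with competitive ratio

$$\alpha(\rho)=1-\frac{y}{e^y-1}\ \ge\ \frac1{\sqrt{2\rho}},\qquad\text{where } 1-(1+y)e^{-y}=\frac1\rho .$$

No randomized algorithm exceeds $\alpha(\rho)/(1-\frac1{2\sqrt M})$, so $\alpha(\rho)$ is the exact optimal ratio as $M\to\infty$. On one machine, the optimal ratio lies between $1/\sqrt\rho$ and $1/(\sqrt\rho-\frac12)$. A deterministic algorithm approaches $\alpha(\rho)$ when $M\gg\log(\rho L_{\max})$, where $L_{\max}$ is a known bound on task length. For $N$ task types with unknown mean rewards in $[0,1]$ and feedback only on completion, we obtain $\alpha(\rho)$-approximate regret $\tilde O(\sqrt{NMT}+\rho MN)$ over $T$ slots, independently of $L_{\max}$.

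## 1 INTRODUCTION

A scheduler without a queue has to commit a machine before it knows what else that machine could have served. Preemption lets it reconsider, but in many streaming systems the interrupted task is lost. The basic question is how much reward such a system gives up compared with a scheduler that sees the future.

Wang et al. [2026] study this question in terms of the maximum task length $L_{\max}$. They give a deterministic guarantee of $1/(3ML_{\max}^{1/M})$ and hard instances of a similar order. Those instances have a notable feature: no more than $2M$ tasks ever overlap. The system is overloaded only by a factor of two, yet the ratio vanishes as $L_{\max}$ grows. An operator has little control over lengths and rewards, but chooses the overload factor when buying machines. We therefore ask what can be guaranteed from the overload factor $\rho$ alone. Serving a random $1/\rho$ share of the traffic gives ratio $1/\rho$. We show that the right order is $1/\sqrt\rho$, and that for large systems the answer has a closed form at every $\rho$. At $\rho=2$ it exceeds $0.61$.

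Unknown rewards add a second difficulty, because the scheduler learns only from tasks it completes. Our scheduler completes every task with probability at least $1/(2\rho)$, whatever it believes about the rewards. This supplies enough feedback to learn without lowering the competitive factor.

Our results assume an input fixed in advance and a known bound $\rho$.

- **Limits of Scheduling under Overload:** No randomized algorithm has ratio above $\alpha(\rho)/(1-\frac1{2\sqrt M})$, even though lengths and rewards are revealed on arrival (Theorem 4.1).
- **An Asymptotically Optimal Scheduling Algorithm:** We introduce Follow the Shaded Leader (FSL). Mixed with random sampling, it has ratio $\alpha(\rho)$ for every $M$, with no restriction on lengths or on the nonnegative rewards (Theorem 4.4). A deterministic version comes arbitrarily close when $L_{\max}$ is known and $M\gg\log(\rho L_{\max})$ (Theorem 6.1). For $M=1$, we determine the reciprocal of the optimal ratio to within $1/2$ (Theorem 6.2).
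- **Bandit Learning at the Same Ratio:** For $N$ types with 1-subgaussian rewards and means in $[0,1]$, the additive cost of censored feedback is $\tilde O(\sqrt{NMT}+\rho MN)$ (Theorem 5.1).

## 2 RELATED WORK

**Preemptive Scheduling with Abandonment.** With equal rewards, a greedy rule is optimal [Faigle and Nawijn, 1995]. With arbitrary rewards, no constant ratio is possible for deterministic [Woeginger, 1994] or randomized algorithms [Canetti and Irani, 1998]. Canetti and Irani place the randomized loss factor between $\Omega(\sqrt{\log\mu/\log\log\mu})$ and $O(\log\mu)$, where $\mu$ is the smaller of the spreads of lengths and rewards. Our hard instances use their idea of recursively nested tasks, with a stopping rule designed to give the exact constant. Constant ratios are known for equal lengths and for special reward functions [Woeginger, 1994, Fung et al., 2014, Borodin et al., 2026]. Without preemption, Ekbatani et al. [2025] obtain asymptotically optimal bounds for large capacities, logarithmic in both spreads.

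**Guarantees in Terms of Load.** Baruah et al. [1992] consider a loading factor for deterministic real-time scheduling with restricted values. The closest earlier guarantee comes from online set packing [Emek et al., 2012]. Viewing slots as elements, it gives a ratio of order $1/(L_{\max}\sqrt\rho)$. We remove the factor $L_{\max}$ and identify the constant. For arbitrary lengths and rewards, we know of no earlier guarantee in terms of load alone beyond the elementary $1/\rho$.

**Perturbed Leaders and Paging.** FSL is a variant of follow-the-perturbed-leader [Kalai and Vempala, 2005]. It relies on the flow formulation of interval scheduling [Arkin and Silverberg, 1987] and on a substitutes property of flows [Gale and Politof, 1981], which we prove in the form needed. The fractional counterpart of Theorem 4.3, used in Appendix D, is the primal-dual rule for weighted paging of Bansal et al. [2012] with a free initial value. Guarantees with an additive term proportional to total demand go back to Young [1991]. FSL attains the fractional bound with integral decisions and no rounding loss.

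**Bandits in Resource Allocation.** We use the censored-feedback model of Wang et al. [2026] and approximate regret in the sense of Chen et al. [2013]. Our learner combines optimism with doubling epochs, as in Jaksch et al. [2010]. Wang et al. also give a gap-dependent logarithmic bound against their length-dependent factor. Our bound is gap-independent and is measured against $\alpha(\rho)$.

## 3 SETTING

**Online Scheduling with Immediate Decision.** There are $M$ identical machines and $T$ slots. Task $k$ has arrival time $b_k$, length $\ell_k$ and reward $r_k\ge0$, all revealed at $b_k$. Its *window* is $J_k=\{b_k,\dots,b_k+\ell_k-1\}\subseteq[T]$. The task is completed, and pays $r_k$, if one machine runs it throughout $J_k$. Each machine runs at most one task per slot and may abandon it at any time.

Let $P_t=\{k:t\in J_k\}$ be the tasks *present* at $t$, whether or not they are running. A set of tasks is *feasible* if it has at most $M$ members in each $P_t$. The offline optimum $R_{\rm OPT}$ is the largest total reward of a feasible set. Write $W=\sum_kr_k$ for the total offered reward, and $x_+=\max\{x,0\}$.

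**Overload.** The scheduler knows an integer $\omega>M$ with $|P_t|\le\omega$ for all $t$. The overload factor is $\rho=\omega/M$. Define

$$CR^*(M,\omega)=\sup_{\rm ALG}\ \inf_I\ \frac{\mathbb E[R_{\rm ALG}(I)]}{R_{\rm OPT}(I)} .$$

The supremum is over randomized online algorithms. The infimum is over fixed instances with $R_{\rm OPT}>0$ that satisfy the overlap bound. Horizons, lengths and rewards are otherwise unrestricted.

Let $y>0$ be the unique solution of $1-(1+y)e^{-y}=1/\rho$, and put

$$g=1-e^{-y},\qquad \alpha=\alpha(\rho)=\frac1{\rho g}=1-\frac y{e^y-1},\qquad p=\frac\alpha y .$$

| $\rho$ | 1.1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\alpha(\rho)$ | 0.926 | 0.615 | 0.405 | 0.242 | 0.072 |

We will use three facts:

$$\alpha\ge\frac1{\sqrt{2\rho}},\qquad p\le\frac12,\qquad \frac{1-p}\rho=p(y-g).\tag{1}$$

To check them, write $z=1/\rho=g-ye^{-y}$. As functions of $y$, both $2z-g^2$ and $yg-2z$ vanish at $0$. Their derivatives are $2e^{-y}(y-g)\ge0$ and $z\ge0$, which gives the two inequalities. The identity follows from $p(y-g+z)=pyg=z$. Also, $z\sim y^2/2$ and $g\sim y$ as $y\to0$, so $\alpha(\rho)\sim1/\sqrt{2\rho}$ as $\rho\to\infty$.

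**Stochastic Reward Model.** In Section 5, task $k$ reveals its length and a type $n(k)\in[N]$ on arrival. Its reward is drawn independently from an unknown 1-subgaussian distribution for that type, with mean $\mu_{n(k)}\in[0,1]$. The reward is seen only if the task completes. Arrivals, lengths and types are fixed in advance, and $T$ is known.

## 4 ONLINE SCHEDULING WITH KNOWN REWARDS

Section 4.1 bounds the ratio of every algorithm, and Section 4.2 gives an algorithm. Together they prove, for all $\omega>M\ge1$,

$$\alpha(\rho)\ \le\ CR^*(M,\omega)\ \le\ \frac{\alpha(\rho)}{1-\frac1{2\sqrt M}} .$$

The two sides are always within a factor of two. Their quotient tends to one as $M\to\infty$, uniformly in $\rho$.

### 4.1 WORST-CASE COMPETITIVE RATIO ANALYSIS

**Theorem 4.1.** *For all integers $\omega>M\ge1$, we have $CR^*(M,\omega)\le\alpha(\rho)/(1-\frac1{2\sqrt M})$.*

The hard instance is a long task whose window contains a random number of smaller copies of the same construction. After each copy, the stream stops with probability equal to that copy's reward scale. Holding the long task through a copy is then worth no more than holding the copy's own longest task. Thus the long task adds nothing to the value of an online scheduler.

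The offline scheduler does benefit, since it takes the long task only when the stream stops early. Over $\omega$ levels, its gains follow a binomial recursion. The complete proof is in Appendix A.

### 4.2 FOLLOW THE SHADED LEADER ALGORITHM

Number the tasks in order of arrival. For a nonnegative weight vector $u$, let the *leader* $S(u)$ be the feasible set of maximum weight, with ties broken by minimizing $\sum_{k\in S}2^k$. Tasks that have not arrived have weight zero and never belong to the leader. The leader can be computed by minimum-cost flow.

FSL counts a task at its full reward once its window has closed, whether or not the task was served. While the window is open, the reward is randomly shaded.

**Algorithm 1** Follow the Shaded Leader (FSL)

**Input:** $M$ and $y>0$. For $t=1,2,\dots$:

1. For each arriving task $k$, draw an independent $\xi_k\sim{\rm Exp}(1)$ and set $u_k=r_k(1-\xi_k/y)_+$.
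2. Run the tasks in $S(u)\cap P_t$. Reject or abandon all other present tasks.
3. For each task $k$ whose window ends at $t$, *restore* its weight to $u_k=r_k$.

Step 2 is legal only if the leader never asks for a present task that was dropped earlier. The next lemma guarantees this.

**Lemma 4.2.** *Let $0\le u\le u'$ vanish on tasks arriving after $t$ and agree outside $P_t$. If $k\in P_t$, $u_k=u'_k$ and $k\in S(u')$, then $k\in S(u)$.*

**Theorem 4.3.** *For every $M$, every $y>0$ and every instance, with no bound on overlap, FSL is a legal scheduler and*

$$\mathbb E[R_{\rm FSL}]\ \ge\ y\,R_{\rm OPT}-(y-1+e^{-y})\,W .\tag{2}$$

*Proof sketch:* The leader's weight rises from $0$ to $R_{\rm OPT}$. An arrival raises it by at most the shaded reward. Because the shading is exponential, the expected rise at a restoration is at most $1/y$ times the expected reward that FSL collects from that task. Appendix B proves the lemma and the theorem.

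To cancel the last term of (2), we use *lane sampling*. Keep $\omega$ virtual lanes, and place each arriving task in the first lane that holds no present task. At the start, choose $M$ lanes uniformly at random, and run exactly the tasks placed in them. Every task is completed with probability $1/\rho$.

The *mixed scheduler* tosses one coin at the start. With probability $p$ it runs FSL with the value of $y$ from Section 3. Otherwise it runs lane sampling.

**Theorem 4.4.** *On every instance with overlap at most $\omega=\rho M$, the mixed scheduler has expected reward at least $\alpha(\rho)R_{\rm OPT}$. It completes each task with probability at least $1/(2\rho)$.*

*Proof.* By (2) and (1), its expected reward is at least

$$py\,R_{\rm OPT}-p(y-g)W+\frac{1-p}\rho W=\alpha R_{\rm OPT}.$$

The second claim follows from $p\le1/2$. □

*Remark* 4.5. The guarantee degrades gradually if bursts exceed $\omega$. Let lane sampling ignore tasks that find no free lane, and let $W_{\rm over}$ be their total reward. Since (2) needs no overlap bound, the same calculation gives expected reward at least $\alpha R_{\rm OPT}-W_{\rm over}/\rho$.

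## 5 ONLINE SCHEDULING WITH RANDOM AND UNKNOWN REWARDS

Let $R^\mu_{\rm OPT}$ be the offline optimum under the true means. We measure the cost of learning by

$${\rm Reg}(T)=\alpha(\rho)R^\mu_{\rm OPT}-\mathbb E[R_{\rm ALG}].$$

Theorem 4.4 requires rewards that do not depend on the scheduler's coins. Updating estimates after every completion would violate this requirement. We therefore freeze the estimates during epochs, and end each epoch by counting closed windows, including those of unserved tasks. Given the past, the end of an epoch is then independent of the coins used within it.

Let $\beta=\ln(2NM^2T^2)$.

**Algorithm 2** Shaded Leader with Upper Confidence Bounds (SL-UCB)

Repeat until slot $T$:

1. Let $T_n$ be the number of completed tasks of type $n$, and $\hat\mu_n$ their average reward. Set $v_n=\hat\mu_n+\sqrt{2\beta/T_n}$, clipped to $[0,1]$, with $v_n=1$ if $T_n=0$. Freeze these values for the epoch.
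2. With fresh randomness, run the mixed scheduler on the tasks arriving in this epoch, using rewards $v_{n(k)}$.
3. End the epoch after the first slot by which, for some $n$, at least $\max\{1,T_n\}$ tasks of type $n$ have their entire windows inside the epoch. Abandon all unfinished tasks.

**Theorem 5.1.** *In the stochastic reward model with overlap at most $\omega$, SL-UCB satisfies*

$${\rm Reg}(T)\le8\sqrt{\beta NMT}+8\omega N\log_2(1+MT)+2M+2 .$$

*Proof.* Generate the observed rewards of each type from an i.i.d. sequence, and let $\hat\mu_{n,s}$ be the average of its first $s$ terms. At most $MT$ tasks are completed. Let $\mathcal E$ be the event that $|\hat\mu_{n,s}-\mu_n|\le\sqrt{2\beta/s}$ for all $n$ and all $s\le MT$. Then $\mathbb P(\mathcal E^c)\le2NMTe^{-\beta}=1/(MT)$.

Let $Q$ be the number of epochs. Let $V$ be the sum, over completed tasks, of the indices $v_{n(k)}$ under which they were scheduled. Let $U$ be the corresponding sum of true means, so that $\mathbb E[U]=\mathbb E[R_{\rm ALG}]$. Appendix C proves two lemmas.

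**Lemma 5.2.** $\mathbb E[Q]\le1+4\rho N\log_2(1+MT)$.

**Lemma 5.3.** *On $\mathcal E$, we have $V-U\le8\sqrt{\beta NMT}+MQ$.*

Condition on the history before an epoch. Its indices and its set $A$ of arriving tasks are then fixed. If the mixed scheduler were allowed to finish $A$, Theorem 4.4 would give expected index reward at least $\alpha$ times the optimum of $A$ under the indices. Ending the epoch loses at most $M$ tasks, each of index at most one.

On $\mathcal E$ every index is at least its mean, so these optima sum over the epochs to at least $R^\mu_{\rm OPT}$. Since $R^\mu_{\rm OPT}\le MT$,

$$\mathbb E[V]\ge\alpha R^\mu_{\rm OPT}-1-M\,\mathbb E[Q].$$

Lemma 5.3 and the bound $V-U\le MT$ give

$$\mathbb E[V-U]\le8\sqrt{\beta NMT}+M\,\mathbb E[Q]+1.$$

Combining the two inequalities with Lemma 5.2 proves the theorem. □

*Remark* 5.4. For any factor above $\alpha(\rho)/(1-\frac1{2\sqrt M})$, worst-case approximate regret is linear in $T$ for some finite $N$ and $L_{\max}$. The distribution in Appendix A uses finitely many rewards in $[0,1]$, so it suffices to repeat it independently.

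## 6 DISCUSSION AND EXTENSION

**Deterministic scheduling.** Wang et al. [2026] argue that production systems favor deterministic rules. Such rules cannot avoid all dependence on lengths, already on one machine [Woeginger, 1994]. However, logarithmically many machines suffice to recover the randomized guarantee.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$, and let bounds $\omega$ on overlap and $L_{\max}$ on length be known. If $M\ge C\varepsilon^{-2}\ln(\omega L_{\max}/\varepsilon)$, then a deterministic algorithm has competitive ratio at least $(1-\varepsilon)^3\alpha(\rho)$.*

The proof, in Appendix D, rounds a fractional schedule using one spare machine per relevant reward scale.

**A single machine.** For large $\rho$ and $M$, the optimal ratio is asymptotic to $1/\sqrt{2\rho}$. One machine can do better by a factor of $\sqrt2$, so the dependence on $M$ in Theorem 4.1 cannot be removed. Appendix E proves the following.

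**Theorem 6.2.** *For every integer $\omega\ge2$,*

$$\sqrt\omega-\tfrac12\ \le\ \frac1{CR^*(1,\omega)}\ \le\ \sqrt\omega .$$

**Aligned tasks with unbounded overload.** Call a task *aligned* if its length is a power of two that divides $b_k-1$. For such tasks, no overlap assumption is needed to beat a logarithmic loss. Appendix F proves the following.

**Theorem 6.3.** *Let $L_{\max}\ge2$ be a known power of two, and put $d=1+\log_2L_{\max}$. For every $M$, the optimal randomized ratio on aligned tasks of length at most $L_{\max}$ lies between $1/\sqrt{2d}$ and $e/((e-1)\sqrt d)$.*

**Lengths need not be known on arrival.** Neither FSL nor lane sampling uses the end of a window before it occurs. They only need to observe when windows close, including those of dropped tasks.

This gives a consequence for caching. Take $n>M$ pages and an initially empty cache of size $M$. A page may be loaded only when requested, loading is optional, and a hit on page $i$ earns $w_i\ge0$. Each request opens a task that lasts until the next request for the same page, or until the input ends. The overlap is at most $n$, and at most $M$ completed tasks fail to produce a hit. By Theorem 4.4, the expected hit value is at least $\alpha(n/M)$ times the offline hit value, minus $M\max_iw_i$.

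## 7 CONCLUSION

For a fixed input with a known overload factor $\rho$, the optimal randomized ratio for immediate decisions is $\Theta(1/\sqrt\rho)$, even with unrestricted lengths and rewards. It converges to $\alpha(\rho)$ as the number of machines grows, and the same factor can be attained under censored feedback with sublinear additive loss. We have not determined the exact ratio for each finite $M$, nor shown that the regret rate in Theorem 5.1 is optimal. Attaining $\alpha(\rho)$ without knowing $\rho$ is a further open question.

## References

E. M. Arkin and E. B. Silverberg. Scheduling jobs with fixed start and end times. *Discrete Applied Mathematics*, 1987.

N. Bansal, N. Buchbinder, and J. Naor. A primal-dual randomized algorithm for weighted paging. *Journal of the ACM*, 2012.

S. Baruah, G. Koren, D. Mao, B. Mishra, A. Raghunathan, L. Rosier, D. Shasha, and F. Wang. On the competitiveness of on-line real-time task scheduling. *Real-Time Systems*, 1992.

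A. Borodin, C. He, and N. Mottu. Revisiting real-time interval and throughput maximization. arXiv:2607.16163, 2026.

R. Canetti and S. Irani. Bounding the power of preemption in randomized scheduling. *SIAM Journal on Computing*, 1998.

W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. In *ICML*, 2013.

F. Ekbatani, Y. Feng, I. Kash, and R. Niazadeh. Online job assignment. arXiv:2506.06893, 2025.

Y. Emek, M. M. Halldórsson, Y. Mansour, B. Patt-Shamir, J. Radhakrishnan, and D. Rawitz. Online set packing. *SIAM Journal on Computing*, 2012.

U. Faigle and W. M. Nawijn. Note on scheduling intervals on-line. *Discrete Applied Mathematics*, 1995.

S. P. Y. Fung, C. K. Poon, and F. Zheng. Improved randomized online scheduling of intervals and jobs. *Theory of Computing Systems*, 2014.

D. Gale and T. Politof. Substitutes and complements in network flow problems. *Discrete Applied Mathematics*, 1981.

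T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 2010.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

Z. Wang, Y. Zhang, Z. Wei, and S. Li. Bandit learning for online scheduling with immediate decision. In *UAI*, PMLR 337:7168–7199, 2026.

G. J. Woeginger. On-line scheduling of jobs with fixed start and end times. *Theoretical Computer Science*, 1994.

N. Young. On-line caching as cache size varies. In *SODA*, 1991.

## A PROOF OF THEOREM 4.1

We define random instances $I_n$. Each has a *root* task of reward one whose window spans the whole instance and has a deterministic length. The instance $I_1$ is a single task of length one.

For $n\ge2$, choose an integer $q\ge1$ and a number $a\in(0,1)$, which may depend on $n$. Put $s_1=\dots=s_q=a$ and $s_{q+1}=1$.

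- The root's window consists of $q+1$ consecutive blocks, each as long as the root of $I_{n-1}$.
- Block 1 is released. A released block $i$ contains an independent copy of $I_{n-1}$, with rewards multiplied by $s_i$.
- After a released block $i$, an independent coin stops the stream with probability $s_i$, leaving the later blocks empty. Otherwise block $i+1$ is released.

The overlap of $I_n$ is at most $n$. Let $G$ be the last released block, and put $X=\sum_{i\le G}s_i$. Since $\mathbb P(G=i)=s_i\mathbb P(G\ge i)$,

$$\mathbb E[X]=\sum_is_i\,\mathbb P(G\ge i)=1.\tag{3}$$

Define

$$\hat g=\mathbb P(G\le q)=1-(1-a)^q,\qquad \hat z=\mathbb E[X\mathbf 1\{G\le q\}]=1-(1-a)^q(1+qa).$$

**Lemma A.1.** *Every online algorithm on $M$ machines earns at most $M$ in expectation on $I_n$. This remains true if each task is replaced by a fixed number of identical copies.*

*Proof.* Each machine, viewed alone, is a randomized online algorithm for one machine. Identical copies give one machine no additional options. It therefore suffices to treat one machine without copies. We use induction on $n$, the case $n=1$ being immediate.

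Let $Y_i$ be the reward earned from tasks of block $i$. Let $Z_i$ indicate that the machine runs the outer root throughout block $i$. Condition on $G\ge i$ and on the history before block $i$.

Define a scheduler for the copy in this block. While the original machine runs the outer root, the new scheduler runs the copy's root. At all other times it imitates the original machine. This is legal, because the slots spent on the outer root form an initial segment of the block. The new scheduler is online and earns $Y_i+s_iZ_i$. By induction,

$$\mathbb E[Y_i+s_iZ_i\mid G\ge i]\le s_i .$$

The outer root is completed only if $Z_G=1$. Given $G\ge i$, the stopping coin after block $i$ is independent of $Z_i$. Hence the expected total reward is at most

$$\sum_i\mathbb P(G\ge i)\,\mathbb E[Y_i+s_iZ_i\mid G\ge i],$$

which is at most one by (3). □

**Lemma A.2.** *Let $o(m,n)$ be the expected offline optimum of $I_n$ on $m$ machines, with $o(0,n)=0$. For $m\ge1$ and $n\ge2$,*

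$$o(m,n)\ge\hat g+\hat z\,o(m-1,n-1)+(1-\hat z)\,o(m,n-1).\tag{4}$$

*If all levels use the same $(q,a)$, then*

$$o(m,n)\ge\frac{\hat g}{\hat z}\,\mathbb E\big[\min\{{\rm Bin}(n,\hat z),m\}\big].\tag{5}$$

*Proof.* If $G\le q$, run the root and schedule each block optimally on $m-1$ machines. Otherwise skip the root and use all $m$ machines on the blocks. The copies are independent of $G$, so this gives (4).

The right side of (5) satisfies (4) with equality, by conditioning on one binomial trial. It vanishes for $m=0$. For $n=1$ and $m\ge1$, it equals $\hat g\le1=o(m,1)$. Induction on $n$ gives (5). □

*Proof of Theorem 4.1.* For fixed $q$, the quantity $\hat z$ moves continuously from $0$ to $1$ as $a$ does. Choose $a$ so that $\hat z=1/\rho$, and use $(q,a)$ at every level.

The variable $B\sim{\rm Bin}(\omega,1/\rho)$ has mean $M$ and variance at most $M$. Thus

$$\mathbb E[\min\{B,M\}]=M-\tfrac12\mathbb E|B-M|\ge M-\tfrac12\sqrt M .$$

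If an algorithm has ratio $c$, averaging over $I_\omega$ and applying Lemma A.1 gives $c\,o(M,\omega)\le M$. By (5),

$$c\le\frac1{\rho\hat g\,\big(1-\frac1{2\sqrt M}\big)} .$$

Now let $q\to\infty$. We have $(1+qa)e^{-qa}\ge(1+qa)(1-a)^q=1-1/\rho$, so $qa\le y$ and $a\to0$. Every limit point of $qa$ therefore solves the equation defining $y$. Hence $qa\to y$ and $\hat g\to g$. Since $\alpha=1/(\rho g)$, the theorem follows. □

## B ANALYSIS FOR THE FSL ALGORITHM

### B.1 PROOF OF LEMMA 4.2

Only tasks with $b_j\le t$ matter. Subtract $\epsilon2^j$ from the weight of task $j$ in both vectors. For small $\epsilon>0$, the sets $S=S(u)$ and $S'=S(u')$ become the unique maximizers.

Build a network on nodes $1,\dots,t+1$. For each $s\le t$, add an idle arc $(s,s+1)$ of unlimited capacity. For each task $j$, add a unit-capacity arc from $b_j$ to $\min\{b_j+\ell_j,t+1\}$. The task arcs entering $t+1$ are exactly those of $P_t$, and no arc leaves $t+1$.

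Among these tasks, the capacity constraint at slot $t$ implies all later constraints. Feasible sets therefore correspond to integral flows of value $M$ from $1$ to $t+1$, with unused machines sent along idle arcs. Let $f$ and $f'$ be the flows of $S$ and $S'$.

Suppose that $k\in S'\setminus S$. The circulation $f'-f$ decomposes into simple unit cycles that traverse an arc forward only where $f'>f$, and backward only where $f'<f$. Take such a cycle $\Gamma$ through the arc of $k$. Both $f+\Gamma$ and $f'-\Gamma$ are feasible flows.

Let $X^+\subseteq S'\setminus S$ and $X^-\subseteq S\setminus S'$ be the tasks on $\Gamma$. Unique optimality gives

$$u(X^+)<u(X^-),\qquad u'(X^+)>u'(X^-).$$

The cycle has exactly two arcs at node $t+1$. It enters along the arc of $k$ and must leave by traversing the other arc backward. So $k$ is the only member of $X^+$ in $P_t$, and $u'(X^+)=u(X^+)$. Since $u'(X^-)\ge u(X^-)$, the two inequalities contradict each other. □

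### B.2 PROOF OF THEOREM 4.3

Perform the weight changes one at a time. In each slot, process the arrivals in index order and then the restorations in index order. This order does not depend on the random variables. Each change in slot $t$ weakly raises the weight of one task in $P_t$.

**Step 1: legality.** Between the arrival of $k$ and its restoration, every change concerns another task and occurs in a slot where $k$ is present. By Lemma 4.2, task $k$ cannot enter the leader during this period. Thus every task selected in Step 2 of Algorithm 1 either has just arrived or has run since its arrival. At most $M$ tasks are selected, so new tasks can take the free machines. Moreover, if $k$ is in the leader just before its restoration, then it is completed.

**Step 2: arrivals.** Let $\Phi$ be the weight of the leader. It starts at $0$ and ends at $R_{\rm OPT}$. The arrival of $k$ raises $\Phi$ by at most $r_k(1-\xi_k/y)_+$, whose expectation is

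$$r_k\Big(1-\frac{1-e^{-y}}y\Big).$$

**Step 3: restorations.** A task with $r_k=0$ changes nothing. Fix $k$ with $r_k>0$ and condition on all $\xi_j$ with $j\ne k$. This fixes all other weights at the restoration of $k$.

Let $\Phi_0$ be the maximum weight of a feasible set without $k$. Let $\Phi_0-\pi$ be the maximum weight of the other tasks in a feasible set containing $k$. Then $\pi\ge0$, neither quantity depends on $\xi_k$, and

$$\Phi=\Phi_0+(u_k-\pi)_+ .$$

Put $\delta=(r_k-\pi)_+$ and $Z=r_k\xi_k/y$. The restoration raises $\Phi$ by $\delta-(\delta-Z)_+=\min\{\delta,Z\}$. Since $Z$ is exponential with mean $r_k/y$,

$$\mathbb E[\min\{\delta,Z\}]=\frac{r_k}y\,\mathbb P(Z<\delta).$$

If $Z<\delta$, the shaded weight exceeds $\pi$. Then $k$ is in the leader just before its restoration, and so it is completed. The expected rise is therefore at most $(r_k/y)\,\mathbb P(k\text{ is completed})$.

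Summing all the rises gives

$$R_{\rm OPT}\le\Big(1-\frac{1-e^{-y}}y\Big)W+\frac1y\,\mathbb E[R_{\rm FSL}],$$

which is (2). □

## C ANALYSIS FOR THE SL-UCB ALGORITHM

### C.1 PROOF OF LEMMA 5.2

The potential $\Psi=\sum_n\log_2(1+T_n)$ starts at zero, never decreases, and is at most $N\log_2(1+MT)$.

The history before an epoch determines whether Step 3 of Algorithm 2 will end it, and which types trigger that step. Suppose that type $n$ does, and let $m=\max\{1,T_n\}$. Fix $m$ tasks of type $n$ whose windows lie in the epoch, and let $Z$ count those completed. Theorem 4.4 gives $\mathbb E[Z]\ge m/(2\rho)$, conditionally on the history.

We have $Z\le1+T_n\le2m$, and $\log_2(1+x)\ge x$ on $[0,1]$. So $\Psi$ increases by at least

$$\log_2\Big(1+\frac Z{1+T_n}\Big)\ge\frac Z{2m}.$$

Every such epoch therefore raises $\Psi$ by at least $1/(4\rho)$ in conditional expectation. At most one epoch is not ended by Step 3. Summing over the at most $T$ epochs proves the lemma. □

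### C.2 PROOF OF LEMMA 5.3

At most $M$ tasks are completed in the last slot of each epoch. Together they contribute at most $MQ$ to $V-U$.

Consider any other completed task, and suppose it is the $s$-th completion of its type $n$. Fewer than $\max\{1,T_n\}$ tasks of this type are completed before the last slot of its epoch. Hence $T_n\ge1$ and $s\le2T_n$. On $\mathcal E$, this task contributes at most

$$v_n-\mu_n\le2\sqrt{2\beta/T_n}\le4\sqrt{\beta/s}.$$

If type $n$ is completed $C_n$ times in total, these terms sum to at most $8\sqrt{\beta C_n}$. Since $\sum_nC_n\le MT$, the Cauchy–Schwarz inequality finishes the proof. □

## D PROOF OF THEOREM 6.1

Discard tasks of reward zero, and round the other rewards down to integer powers of $1+\varepsilon$. This preserves at least a $1-\varepsilon$ fraction of the optimum. Below, $r_k$, $W$ and $R_{\rm OPT}$ refer to the rounded instance.

**Step 1: a fractional schedule.** Let $\chi(\theta)=(1-e^{-y(1-\theta)})_+$. Each task arrives with $\theta_k=0$. In slot $t$, find the least $\lambda_t\ge0$ such that

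$$\sum_{k\in P_t}\chi(\theta_k+\lambda_t/r_k)\le M.$$

Then add $\lambda_t/r_k$ to $\theta_k$ for each $k\in P_t$, and set

$$x_k(t)=p\,\chi(\theta_k)+\frac{1-p}\rho .$$

These values lie in $[0,1]$, do not increase with $t$, and sum to at most $M$ over $P_t$. Write $\bar\theta_k$ and $\bar x_k$ for the values in the last slot of $J_k$.

The sum defining $\lambda_t$ exceeds $M$ at every $\lambda\in[0,\lambda_t)$. Integrating over $\lambda$ and summing over slots gives

$$M\sum_t\lambda_t\le\sum_kr_k\int_0^{\bar\theta_k}\chi(\theta)\,d\theta .$$

Also, $r_k\le r_k(1-\bar\theta_k)_++\sum_{t\in J_k}\lambda_t$. Summing this over an optimal feasible set yields

$$R_{\rm OPT}\le\sum_kr_k\Big[(1-\bar\theta_k)_++\int_0^{\bar\theta_k}\chi(\theta)\,d\theta\Big]=\sum_kr_k\Big[1-\frac gy+\frac{\chi(\bar\theta_k)}y\Big].$$

Multiplying by $py=\alpha$ and using (1), we obtain

$$\sum_kr_k\bar x_k\ge\alpha R_{\rm OPT}.\tag{6}$$

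**Step 2: dividing the machines.** A *class* consists of all tasks with the same reward $v$. Put $\eta=\varepsilon/(\omega^3L_{\max})$, and let $r^*_t$ be the largest reward in $P_t$. Class $v$ is *active* at $t$ if $P_t\neq\emptyset$ and $\eta r_t^*\le v\le r_t^*$. At most $H=1+\log_{1+\varepsilon}(1/\eta)$ classes are active, and $H\le\varepsilon M$ when $C$ is large enough.

Give an active class

$$c_v(t)=\Big\lceil(1-\varepsilon)\sum_{k\in P_t:\,r_k=v}x_k(t)\Big\rceil$$

machines, and set $c_v(t)=0$ for the other classes. The total is at most $(1-\varepsilon)M+H\le M$.

Call $k$ *light* if its class is inactive at some slot of $J_k$. In that case $r_k<\eta r_j$ for some task $j$ overlapping $k$. Each $j$ overlaps at most $\omega L_{\max}$ tasks, so the light tasks have total reward at most

$$\eta\omega L_{\max}W=\frac{\varepsilon W}{\omega^2}\le\varepsilon\alpha R_{\rm OPT}.\tag{7}$$

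Here we used $W\le\rho R_{\rm OPT}$, which follows from lane sampling, together with $\rho\le\omega$ and $\alpha\ge1/\rho$.

**Step 3: scheduling a class.** In slot $t$, among the running and arriving tasks of class $v$, keep the $c_v(t)$ that end earliest, or all of them if there are fewer. This is the rule of Faigle and Nawijn [1995] with varying capacity. We claim that it completes a largest set respecting the capacities $c_v(\cdot)$.

Consider the discards in time order, and maintain a largest such set $O$ that contains no task discarded so far. Suppose that $j\in O$ is discarded at $t$. The rule keeps exactly $c_v(t)$ tasks, so some kept task $i$ is not in $O$. Replace $j$ by $i$ in $O$.

The capacities hold from slot $t$ onward, because $i$ ends no later than $j$. They hold at each earlier slot, because every member of the new set that was present then was running. At the end, $O$ contains only completed tasks, which proves the claim.

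**Step 4: the reward.** Assign $(1-\varepsilon)\bar x_k$ to each non-light task of class $v$, and zero to each light task. This vector lies in the unit cube and respects $c_v(\cdot)$. Interval matrices are totally unimodular, so some set respecting the capacities has size at least the sum of its entries.

By Step 3, (6) and (7), the algorithm earns at least $(1-\varepsilon)^2\alpha R_{\rm OPT}$. The initial rounding accounts for the third factor $1-\varepsilon$. □

## E PROOF OF THEOREM 6.2

**Step 1: a fractional schedule.** Discard tasks of reward zero. Let $f_t$ be the one-machine optimum among tasks whose windows end before $t$, and put $h_k=f_{b_k}+r_k$. Then $f_1=0$, $f_{T+1}=R_{\rm OPT}$, and

$$f_{t+1}=\max\big(\{f_t\}\cup\{h_k:J_k\text{ ends at }t\}\big).$$

Define

$$D_t(s)=\sum_{j\in P_t}\frac{(h_j-s)_+}{r_j},\qquad \psi(D)=\Big(\frac1{\sqrt\omega}-\frac D\omega\Big)_+,$$

and, for $k\in P_t$,

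$$x_k(t)=\frac1{2\omega}+\frac1{r_k}\int_{f_t}^\infty\mathbf 1\{s<h_k\}\,\psi(D_t(s))\,ds .$$

These quantities are known in slot $t$. Tasks ending at $t$ contribute nothing to $D_t(s)$ for $s\ge f_{t+1}$, so $D_{t+1}(s)\ge D_t(s)$ on that range. Since $f_{t+1}\ge f_t$ and $\psi$ is nonnegative and nonincreasing, $x_k(t)$ does not increase with $t$.

For almost every $s$, we have $-D_t'(s)=\sum_{k\in P_t}\mathbf 1\{s<h_k\}/r_k$. Therefore

$$\sum_{k\in P_t}x_k(t)\le\frac12+\int_0^\infty\psi(D)\,dD=1 .$$

**Step 2: exact rounding.** In slot $t$, keep an unfinished running task $k$ with probability $x_k(t)/x_k(t-1)$. By induction, the machine is then free with probability

$$F=1-\sum_{k\in P_t:\,b_k<t}x_k(t).$$

If it is free, select one arriving task or none, choosing $k$ with probability $x_k(t)/F$. These probabilities sum to at most one by Step 1. Each task $k\in P_t$ now runs in slot $t$ with probability exactly $x_k(t)$.

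**Step 3: the reward.** Whenever $f_{t+1}>f_t$, some task ending at $t$ has $h_k=f_{t+1}$. Hence

$$\mathbb E[R_{\rm ALG}]\ge\frac W{2\omega}+\sum_t\int_{f_t}^{f_{t+1}}\Big(\frac1{\sqrt\omega}-\frac{D_t(s)}\omega\Big)ds .$$

Task $j$ contributes at most $\int_{f_{b_j}}^{h_j}(h_j-s)/r_j\,ds=r_j/2$ to $\sum_t\int_{f_t}^{f_{t+1}}D_t(s)\,ds$. The terms in $W$ cancel, leaving $\mathbb E[R_{\rm ALG}]\ge R_{\rm OPT}/\sqrt\omega$.

**Step 4: the hard instance.** Define $\sigma_1=1$ and $\sigma_n=1+\sigma_{n-1}e^{-1/\sigma_{n-1}}$. At level $n$ of the construction in Appendix A, take $a=1/(q\sigma_{n-1})$, and let $q\to\infty$. Writing $\sigma=\sigma_{n-1}$, inequality (4) and induction give

$$\liminf_{q\to\infty}o(1,n)\ge1-e^{-1/\sigma}+\Big(1+\frac1\sigma\Big)e^{-1/\sigma}\sigma=\sigma_n .$$

By Lemma A.1, $CR^*(1,\omega)\le1/\sigma_\omega$. Since $\sigma\ge1$ and $e^{-x}\ge1-x+x^2/2-x^3/6$,

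$$\sigma_n\ge\sigma+\frac1{2\sigma}-\frac1{6\sigma^2}\ge\sigma+\frac1{2\sigma+1}.$$

Thus $(\sigma_n+\frac12)^2\ge(\sigma_{n-1}+\frac12)^2+1$, and so $\sigma_\omega\ge\sqrt\omega-\frac12$. □

## F PROOF OF THEOREM 6.3

Tasks with the same window arrive together. Retaining only the $M$ most valuable of them does not change the optimum. Each slot lies in at most $d$ aligned windows, so the retained instance has overlap at most $dM$. Theorem 4.4 and (1) give ratio at least $1/\sqrt{2d}$.

For the converse, use $I_d$ from Appendix A with $q=1$ and $a=1/\sqrt d$. This instance is aligned and has maximum length $2^{d-1}=L_{\max}$. Here $\hat g=a$ and $\hat z=a^2$, so (5) gives

$$o(1,d)\ge\sqrt d\,\big(1-(1-1/d)^d\big)\ge(1-1/e)\sqrt d .$$

Replace each task by $M$ identical copies. The expected offline reward is then at least $M(1-1/e)\sqrt d$, while Lemma A.1 bounds the expected online reward by $M$. □
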